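\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17cm,23cm},centering]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The accumulation sets of the subgradient method:\\ a classification and a universal semialgebraic example}
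\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which pairs of sets occur as the accumulation set and the essential accumulation set of a bounded subgradient sequence of a path-differentiable function on $\R^n$, $n\geq2$. For any vanishing, nonsummable step sizes, they are exactly the pairs formed by a continuum $A$ and a nonempty closed set $E\subseteq A$ that is nowhere dense in $\R^n$. Each such pair is produced by gradient descent on a $C^1$ function, from almost every initial point outside $E\cup\partial A$. In particular, randomly initialized gradient descent can be dense in a ball.

We also construct a single semialgebraic function on $\R^{n+2}$ whose subgradient sequences follow every sufficiently slow path in an $n$-dimensional cube of minimizers, each from a dense set of initial points. For step sizes $k^{-1/2}$, every continuum in the cube is an accumulation set and all limit points are essential. For step sizes $k^{-\gamma}$ with $\gamma<1/2$, the essential accumulation set can be prescribed as well. This answers a question of R\'ios-Zertuche.
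\end{abstract}

\section{Introduction}

Bolte, Pauwels and R\'ios-Zertuche \cite{BPRZ} describe the long-term behavior of the subgradient method through two sets: the set of all limit points, and the set of those near which the method spends a non-negligible share of its time. R\'ios-Zertuche \cite{RZ} showed with two examples that these sets can be unexpectedly complicated. One example accumulates on a circle and the other on a fractal loop. In both, the objective is built around a single sequence.

Our aim is to find all the pairs of sets that can occur, and to see what remains of them when the initial point is random or the objective is semialgebraic. We first fix the terminology.

\begin{defn}[Subgradient sequences]
By \emph{step sizes} we mean positive numbers $\eps_0,\eps_1,\dots$ with $\eps_k\to0$ and $\sum_k\eps_k=+\infty$. We put $t_k=\sum_{i<k}\eps_i$. A \emph{subgradient sequence} of a locally Lipschitz function $f$ is a sequence with
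\[x_{k+1}\in x_k-\eps_k\,\partial^cf(x_k),\qquad k\geq0,\]
where $\partial^cf$ is the Clarke subdifferential. The step sizes are \emph{regular} if $1\geq\eps_0\geq\eps_1\geq\cdots$ and $\eps_{k+1}/\eps_k\to1$.
\end{defn}

\begin{defn}[Classes of objectives]
A locally Lipschitz function $f$ is \emph{path-differentiable} if every Lipschitz curve $\gamma$ satisfies, at almost every time, $(f\circ\gamma)'=v\cdot\gamma'$ for all $v\in\partial^cf(\gamma)$. It satisfies the \emph{weak Sard condition} if it takes a single value on each component of $\crit f=\{x:0\in\partial^cf(x)\}$.
\end{defn}

Functions of class $C^1$ are path-differentiable. Locally Lipschitz semialgebraic functions have both properties \cite{DDKL}.

\begin{defn}[Limit pair]
For a bounded sequence $\{x_k\}_k$, let
\[\nu_k=\frac1{t_k}\sum_{i<k}\eps_i\,\delta_{x_i}.\]
The set $\acc\{x_k\}_k$ consists of the subsequential limits of $\{x_k\}_k$. The set $\essacc\{x_k\}_k$ consists of the points all of whose neighborhoods $U$ satisfy $\limsup_k\nu_k(U)>0$. We call $(\acc\{x_k\}_k,\essacc\{x_k\}_k)$ the \emph{limit pair} of the sequence, and the weak* limit points of $\{\nu_k\}_k$ its \emph{limiting measures}.
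\end{defn}

\paragraph{Summary of the results.}
A \emph{continuum} is a nonempty, compact, connected set. The first result is the classification.

\begin{thm}\label{thm:class}
Let $n\geq2$ and fix any step sizes. For $A,E\subseteq\R^n$, the following are equivalent.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{c:occurs} $(A,E)$ is the limit pair of a bounded subgradient sequence of a path-differentiable function.
\item\label{c:top} $A$ is a continuum, and $E$ is a nonempty closed subset of $A$ that is nowhere dense in $\R^n$.
\end{enumerate}
When they hold, there is a Lipschitz $C^1$ function $f\colon\R^n\to\R$ such that, for Lebesgue almost every $x_0\in\R^n\setminus(E\cup\partial A)$, the sequence $x_{k+1}=x_k-\eps_k\nabla f(x_k)$ is bounded and has limit pair $(A,E)$.

If the function in \ref{c:occurs} is required to satisfy the weak Sard condition, the pairs that occur are exactly those in \ref{c:top} for which $A$ is nowhere dense.
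\end{thm}

In the second result the objective is semialgebraic, and it depends neither on the step sizes nor on the behavior to be produced. Let $Q=(-1,1)^n$, and write points of $\R^{n+2}$ as $p=(x,z)\in\R^n\times\R^2$.

\begin{thm}\label{thm:tame}
For each $n\geq1$ there is a locally Lipschitz semialgebraic function $f\colon\R^{n+2}\to\R$ with
\[\crit f=\argmin f=\R^n\times\{0\},\qquad \dist(0,\partial^cf(p))\geq1\quad\text{for }p\notin\crit f,\]
such that the following hold for all regular step sizes.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{t:speed} Every subgradient sequence $\{(x_k,z_k)\}_k$ is bounded and satisfies, for large $k$,
\[|z_k|\leq9\eps_k,\qquad \|x_{k+1}-x_k\|\leq\eps_k^2.\]
\item\label{t:follow} For each compact set $K\subset Q$ there is $\kappa>0$ with the following property. Suppose that $\sum_k\eps_k^2=+\infty$, and let $\{w_k\}_k\subseteq K$ be any sequence with $\|w_{k+1}-w_k\|\leq\kappa\eps_k^2$ for large $k$. Then there is a dense set of initial points in $\R^{n+2}$ for which $f$ is $C^2$ near every iterate and
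\[\|x_k-w_k\|=O(\eps_k^2).\]
\item\label{t:generic} If $\sum_k\eps_k^2=+\infty$, then for a residual set of initial points the subgradient sequence is unique and its accumulation set is $\overline Q\times\{0\}$.
\end{enumerate}
\end{thm}

Thus, up to a constant factor, the speed limit in \ref{t:speed} is the only constraint on the asymptotic motion in $Q$. From now on we identify $\R^n$ with $\R^n\times\{0\}$, and we say that a behavior \emph{occurs densely} if it is that of the unique subgradient sequence for a dense set of initial points.

\begin{cor}\label{cor:tri}
For the function of Theorem \ref{thm:tame} and regular step sizes, exactly one of the following holds.
\begin{enumerate}[label=\alph*.,ref=(\alph*)]
\item\label{k:a} $\sum_k\eps_k^2<+\infty$. Then every subgradient sequence converges.
\item\label{k:b} $\sum_k\eps_k^2=+\infty$ and $\sup_k\eps_kt_k<+\infty$. Then every limit pair has the form $(A,A)$, and this pair occurs densely for every continuum $A\subset Q$.
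\item\label{k:c} $\sup_k\eps_kt_k=+\infty$. Then $(A,E)$ occurs densely for every continuum $A\subset Q$ and every nonempty closed set $E\subseteq A$.
\end{enumerate}
Moreover, suppose that $\eps_kt_k\to+\infty$. Let $A\subset Q$ be a continuum and let $\mathcal M$ be a weak* continuum of probability measures on $A$. Then sequences with accumulation set $A$ and set of limiting measures $\mathcal M$ occur densely.
\end{cor}

For $\eps_k=(k+1)^{-\gamma}$ with $0<\gamma\leq1$, the three cases are $\gamma>\frac12$, $\gamma=\frac12$ and $\gamma<\frac12$. These results bear on the following questions.

\begin{enumerate}[label=Q\arabic*.]
\item \emph{How large can the accumulation set be?}

It can be a closed ball. Under the weak Sard condition it can still be a nowhere dense continuum of positive measure. The planar example in \cite[Q10]{RZ} has Hausdorff dimension at most $\log4/\log3$.

\item \emph{Does random initialization restore the convergence of the values, or the criticality of the limit points?}

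No, even for $C^1$ functions and square-summable steps. Apply Theorem \ref{thm:class} with $A$ a ball and $E$ a point. The gradient cannot vanish on an open subset of $A$, because the sequences would stop there. So for almost every initial point, the values accumulate on the nondegenerate interval $f(A)$, and a dense open subset of $A$ consists of noncritical limit points.

\item \emph{Does the weak Sard condition imply that every limit point is essential?}

This was left open in \cite[Q4]{RZ}. By Theorem \ref{thm:class}, the answer is negative for every choice of step sizes. By Corollary \ref{cor:tri}, it is negative for a semialgebraic function when $\gamma<\frac12$. The essential accumulation set can be, for instance, one point, two points, or a Cantor set.

\item \emph{Does a tame objective have tame accumulation sets?}

No. Already for $\gamma=\frac12$, every continuum in a Euclidean space is similar to an accumulation set for a semialgebraic function.

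\item \emph{Which sets of limiting measures are possible?}

They can be infinite by \cite[Q11]{RZ}. Since $\nu_{k+1}-\nu_k\to0$, they always form a continuum of probability measures on the accumulation set. Corollary \ref{cor:tri} shows that, for $\gamma<\frac12$ and accumulation sets in $Q$, there is no other restriction.
\end{enumerate}

We point out the limits of these statements. The function in Theorem \ref{thm:class} depends on the step sizes. The restrictions in cases \ref{k:a} and \ref{k:b} are proved for our example, and we do not claim them for all semialgebraic functions. Finally, ``densely'' cannot be replaced by ``with positive probability'' in Corollary \ref{cor:tri}, because there are uncountably many limit pairs.

\paragraph{Earlier work.}
Pathologies for general Lipschitz functions appear in \cite{DD}. For semialgebraic functions, the limit points of bounded subgradient sequences are critical \cite{DDKL}, and Lai and Song \cite{LS} proved that these sequences converge for decreasing steps of order $1/k$; see also \cite{CS}. Kong \cite{Kong} gave a nonconvergent semialgebraic example that is driven by mini-batch noise. Slow motion along a set of minimizers is familiar from the study of implicit regularization \cite{Josz}, and noise can make it cycle \cite{DML,LWA}.

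Li \cite{Li} and Li and Hu \cite{LH} rescale the iterates by the step size and trap them near a cycle of the rescaled map. We use the same rescaling, with a positively homogeneous function as in \cite{Li}, but we make the rescaled map expanding. We then follow growing arcs, as is customary for piecewise expanding maps. The way we prescribe limiting measures is modeled on Sigmund \cite{Sigmund}.

Like the second example in \cite{RZ}, Theorem \ref{thm:class} rests on Whitney's phenomenon \cite{Whitney}, and it borrows from \cite{RZ} the device of correcting the gradient in a small ball around each iterate. Hurley \cite{Hurley} showed that gradient flows can have noncritical chain recurrent points. The relation between chain transitivity and limit sets of perturbed trajectories is developed in \cite{BH}. The oscillatory iteration in Appendix \ref{app} is in the spirit of Nash \cite{Nash}.

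\paragraph{Notation.}
We write $B_r(x)$ for an open ball, $|X|$ for the Lebesgue measure of a set $X$, and $A^\delta$ for the open $\delta$-neighborhood of $A$. Convergence of compact sets refers to the Hausdorff distance. We identify $\R^2$ with $\C$, with imaginary unit $\ii$. Subscripts $x$, $s$, $\theta$ denote partial derivatives.

\section{Example on a valley}\label{sec:valley}

The function of Theorem \ref{thm:tame} is the distance to $\R^n\times\{0\}$, multiplied by a finely toothed function of the angle of $z$. The teeth stretch any short arc of iterates until it crosses a whole tooth. Each tooth contains $2n$ zones, which push $x$ in the $2n$ coordinate directions. By passing to a subarc we can therefore choose the direction of the push at every step.

\subsection{Construction and main properties}

Let $h_0$ be the continuous $2\pi$-periodic function with
\[h_0(s)=25\sin\frac{\pi+|s|}6,\qquad |s|\leq\pi.\]
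For $\ell\in\{1,\dots,n\}$ and $\sigma=\pm1$, choose distinct points $s_{\ell,\sigma}\in(0,\pi)$. Take $b>0$ so small that the intervals $[s_{\ell,\sigma}-b,s_{\ell,\sigma}+b]$ are disjoint and lie in $(0,\pi)$. Let $\beta_{\ell,\sigma}$ be a positive multiple of $\max(\cos(s-s_{\ell,\sigma})-\cos b,0)^3$ that is at least $1$ on
\[J_{\ell,\sigma}=[s_{\ell,\sigma}-b/2,\,s_{\ell,\sigma}+b/2].\]
Let $\psi(u)=(u+1)^3/(1+(u+1)^3)$ for $u\geq-1$ and $\psi(u)=0$ otherwise. Then $\psi$ is $C^2$, it is bounded together with its first two derivatives, and $\psi'>0$ exactly on $(-1,+\infty)$. Writing $x^\ell$ for the coordinates of $x$, put
\[h(x,s)=h_0(s)+\eta\sum_{\ell,\sigma}\psi(\sigma x^\ell)\,\beta_{\ell,\sigma}(s).\]
We fix $\eta>0$ so small that, for all $x$ and all $s\notin\pi\Z$,
\begin{equation}\label{eq:h}
0\leq h\leq25,\qquad 2\leq|h_s|\leq4,\qquad -1\leq h_{ss}\leq-\tfrac14,\qquad \|h_x\|,\|h_{xs}\|,\|h_{xx}\|\leq1.
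\end{equation}
Finally, fix an integer $N\geq\max(10^7,10^5/b)$ and define, for $z=|z|e^{\ii\theta}$,
\begin{equation}\label{eq:f}
f(x,z)=|z|\,a(x,\theta),\qquad a(x,\theta)=1+\frac1Nh(x,N\theta)\in[1,1.1].
\end{equation}
This function is semialgebraic, because $h$ is a semialgebraic function of $(x,e^{\ii s})$ and $e^{\ii N\theta}=(z/|z|)^N$. It is continuous, and it is $C^2$ outside $\Sigma=\{(x,z):z^N\in\R\}$, where
\begin{equation}\label{eq:grad}
\nabla_xf=\frac{|z|}Nh_x(x,N\theta),\qquad \nabla_zf=\big(a+\ii h_s(x,N\theta)\big)e^{\ii\theta}.
\end{equation}
So $f$ is locally Lipschitz. At points of $\Sigma$ with $z\neq0$, the Clarke subgradients have the form \eqref{eq:grad} with $h_s$ replaced by a number in $[-4,4]$. At $z=0$ they have the form $(0,v)$ with $|v|\leq5$. This gives the assertions about $\crit f$ and $\dist(0,\partial^cf)$ in Theorem \ref{thm:tame}.

The rest of the proof uses three lemmas. Throughout this section the step sizes are regular.

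\begin{lem}\label{lem:elem}
Let $M,c>0$, and let $\delta_k>0$ satisfy $\delta_{k+1}/\delta_k\to1$ and $\sum_k\delta_k=+\infty$. If
$d_{k+1}\leq\max(d_k,M\delta_k)-c\delta_k$
for large $k$, then $d_k\leq M\delta_k$ for large $k$.
\end{lem}
\begin{proof}
For large $k$, the numbers $u_k=d_k-M\delta_k$ satisfy $u_{k+1}\leq\max(u_k,0)-c\delta_k/2$. Hence they become negative and stay negative.
\end{proof}

Let $T_k(p)=p-\eps_k\nabla f(p)$ for $p\notin\Sigma$. A \emph{$k$-arc} is a $C^1$ curve
\[\theta\mapsto\big(x(\theta),\,\eps_kr(\theta)e^{\ii\theta}\big),\qquad\theta\in I,\]
defined on a nondegenerate compact interval $I$, such that
\[\tfrac32\leq r\leq10,\qquad |r'|\leq4000,\qquad \|x'\|\leq\eps_k^2.\]
Its \emph{width} is $|I|$. We call it \emph{wide} if $|I|\geq4\pi/N$.

\begin{lem}\label{lem:expand}
Suppose that $\eps_k/\eps_{k+1}\leq1.01$. Then $T_k$ maps each $k$-arc that avoids $\Sigma$ onto a $(k+1)$-arc, and multiplies its width by at least $N/2000$.
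\end{lem}
\begin{proof}
Along the arc, let $\zeta=r-a-\ii h_s$. By \eqref{eq:h} and \eqref{eq:f}, we have $0.4\leq\re\zeta\leq9$ and $4\leq|\zeta|^2\leq97$. By \eqref{eq:grad}, the image curve is $(\hat x,\eps_{k+1}\hat re^{\ii\hat\theta})$, where
\[\hat x=x-\frac{\eps_k^2r}Nh_x,\qquad \hat r=\frac{\eps_k}{\eps_{k+1}}|\zeta|\in[2,10],\qquad \hat\theta=\theta+\arg\zeta.\]
Differentiation in $\theta$ gives
\[\zeta'=\ii N|h_{ss}|+\xi,\qquad \xi=r'-\frac{h_x\cdot x'}N-h_s-\ii\,h_{xs}\cdot x',\qquad|\xi|\leq4006.\]
Therefore
\[\hat\theta'=1+\im\frac{\zeta'}\zeta\geq N|h_{ss}|\frac{\re\zeta}{|\zeta|^2}-2003\geq\frac N{1000}-2003\geq\frac N{2000}.\]
We also have $|\hat r'|\leq1.01(N+4006)\leq2N$ and
\[\|\hat x'\|=\Big\|x'-\frac{\eps_k^2}N\big(r'h_x+rh_{xx}x'+rNh_{xs}\big)\Big\|\leq12\eps_k^2.\]
With $\hat\theta$ as the new parameter, $|d\hat r/d\hat\theta|\leq4000$ and $\|d\hat x/d\hat\theta\|\leq24000\,\eps_k^2/N\leq\eps_{k+1}^2$.
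\end{proof}

For an arc $\Gamma$ and $w\in\R^n$, let $D(\Gamma,w)$ be the maximum of $\|x-w\|$ on $\Gamma$. Put $M=2\sqrt n+2$.

\begin{lem}\label{lem:steer}
For each compact set $K\subset Q$ and each $R>0$ there is $\kappa=\kappa(K,R)>0$ with the following property. Suppose that $\eps_k/\eps_{k+1}\leq1.01$, that $w\in K$, and that $\Gamma$ is a wide $k$-arc with $D(\Gamma,w)\leq R$. Then $\Gamma$ has a subarc avoiding $\Sigma$ whose image $\hat\Gamma$ under $T_k$ is a wide $(k+1)$-arc with
\[D(\hat\Gamma,w)\leq\max\big(D(\Gamma,w),M\eps_k^2\big)-2\kappa\eps_k^2.\]
\end{lem}
\begin{proof}
We may assume that $\Gamma$ has width exactly $4\pi/N$, so that $x$ varies by at most $\eps_k^2$ along it. Let $D=D(\Gamma,w)$. Choose $\ell$ and $\sigma$ such that $\sigma(x^\ell-w^\ell)\geq D/\sqrt n$ at some point of $\Gamma$. Take a subarc on which $N\theta$ runs through a translate of $J_{\ell,\sigma}$ by a multiple of $2\pi$. It avoids $\Sigma$, and by Lemma \ref{lem:expand} its image has width at least $b/2000\geq4\pi/N$. On this subarc, $T_k$ changes only one coordinate of $x$:
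\[\hat x^\ell=x^\ell-\sigma u,\qquad u=\frac{\eps_k^2\,r\,\eta}N\,\psi'(\sigma x^\ell)\,\beta_{\ell,\sigma}(N\theta)\in[0,\eps_k^2].\]

If $D<2\sqrt n\,\eps_k^2$, then $\|\hat x-w\|\leq(M-1)\eps_k^2$, and any $\kappa\leq\frac12$ will do.

If $D\geq2\sqrt n\,\eps_k^2$, then $\sigma(x^\ell-w^\ell)\geq D/(2\sqrt n)\geq u$ on the whole subarc. In particular $\sigma w^\ell\leq\sigma x^\ell\leq1+R$, so $\sigma x^\ell$ lies in a compact subset of $(-1,+\infty)$ determined by $K$ and $R$. Hence $u\geq c\,\eps_k^2$ for some $c=c(K,R)>0$, and
\[\|\hat x-w\|^2\leq D^2-\frac{uD}{\sqrt n}+u^2\leq D^2-\frac{uD}{2\sqrt n}\leq\Big(D-\frac u{4\sqrt n}\Big)^2.\]
We take $\kappa=\min(\frac12,c/(8\sqrt n))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
For item \ref{t:speed}, let $m_k=\max(|z_k|,9\eps_k)$. The description of the subgradients gives
\[|z_{k+1}|^2\leq(m_k-\eps_k)^2+16\eps_k^2\leq m_k^2-\frac{\eps_km_k}9\leq\Big(m_k-\frac{\eps_k}{18}\Big)^2.\]
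By Lemma \ref{lem:elem}, $|z_k|\leq9\eps_k$ for large $k$. Then $\|x_{k+1}-x_k\|\leq9\eps_k^2/N$. By the choice of $\psi$, a coordinate of $x_k$ can increase only when it is less than $1$, and can decrease only when it is greater than $-1$. So the sequence is bounded.

For item \ref{t:follow}, we first show that the Jacobian of each $T_k$ is nonzero on a dense open set. Let $\varrho=|z|$. In the orthonormal frame formed by the $x$ directions, $e^{\ii\theta}$ and $\ii e^{\ii\theta}$,
\[\nabla^2f=\begin{pmatrix}\varrho\,a_{xx}&a_x&a_{x\theta}\\ a_x^{\top}&0&0\\ a_{x\theta}^{\top}&0&(a+a_{\theta\theta})/\varrho\end{pmatrix}.\]
For fixed $(x,\theta)$, the quantity $\varrho\det(I-\eps_k\nabla^2f)$ is thus a polynomial in $\varrho$ with constant term
\[-\eps_k(a+a_{\theta\theta})(1-\eps_k^2\|a_x\|^2).\]
This is nonzero, because $a+a_{\theta\theta}=a+Nh_{ss}<0$ and $\|a_x\|\leq1/N$, which proves the claim. Let $G_k$ be the set of initial points such that, for each $i<k$, we have $p_i\notin\Sigma$ and $\det DT_i(p_i)\neq0$. By induction, $G_k$ is open and dense, and $p_0\mapsto p_k$ is a local diffeomorphism on it. The set $G=\bigcap_kG_k$ is residual.

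Let $U$ be a nonempty open set, and take $p_0\in U\cap G$. For large $k$ its sequence satisfies $2\eps_k\leq|z_k|\leq9\eps_k$; the lower bound comes from $|h_s|\geq2$. Fix such an index $k_0$, beyond which $\eps_k/\eps_{k+1}\leq1.01$ and $M\eps_k^2\leq1$. A sufficiently short curve through $p_{k_0}$ with $x$ and $r$ constant is a $k_0$-arc $\Gamma_{k_0}$, and it is the image of a compact subset of $U\cap G_{k_0}$.

We now define $k$-arcs $\Gamma_k$ for all $k>k_0$, each the image of a subarc of the preceding one that avoids $\Sigma$. There are three phases.

\emph{Growth.} An arc that is not wide meets $\Sigma$ at most four times, so it has a subarc of one sixth of its width that avoids $\Sigma$. By Lemma \ref{lem:expand}, we can multiply the width by at least $N/12000>2$ at each step until we reach a wide arc.

\emph{Approach.} Next we apply Lemma \ref{lem:steer} repeatedly with $w=0$, taking for $R$ the larger of $1$ and the value of $D(\Gamma_k,0)$ at the start of this phase. The bound $D(\Gamma_k,0)\leq R$ persists. By Lemma \ref{lem:elem} with $\delta_k=\eps_k^2$, eventually $D(\Gamma_k,0)\leq1$.

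\emph{Tracking.} Let $\kappa=\kappa(K,2\sqrt n)$. We end the second phase at a time when $D(\Gamma_k,0)\leq1$ and beyond which $\|w_{k+1}-w_k\|\leq\kappa\eps_k^2$. At that time $d_k=D(\Gamma_k,w_k)\leq2\sqrt n$. From then on we apply Lemma \ref{lem:steer} with $w=w_k$, and obtain
\[d_{k+1}\leq\max(d_k,M\eps_k^2)-\kappa\eps_k^2.\]
The bound $d_k\leq2\sqrt n$ persists, and Lemma \ref{lem:elem} gives $d_k\leq M\eps_k^2$ for large $k$.

The initial points corresponding to the successive subarcs form a decreasing sequence of nonempty compact subsets of $U$. A point in their intersection has a sequence that avoids $\Sigma$ and satisfies $p_k\in\Gamma_k$ for all $k\geq k_0$. This proves item \ref{t:follow}.

For item \ref{t:generic}, fix a ball $O\subset Q$ and an integer $m$. Consider the initial points such that, for some $k\geq m$, the iterates $p_0,\dots,p_{k-1}$ avoid $\Sigma$ and $x_k\in O$. They form an open set, which is dense by item \ref{t:follow} applied to a constant sequence. Intersecting $G$ with countably many such sets, we get a residual set on which the accumulation set contains $\overline Q$. Then each coordinate of $x_k$ returns to $(-1,1)$ infinitely often. Its increments tend to zero and it cannot move outward when it is outside $(-1,1)$, so there are no other limit points.
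\end{proof}

\subsection{Limit pairs and limiting measures}

Both examples produce a limit pair by alternating long rests near $E$ with comparatively brief tours of $A$.

\begin{lem}\label{lem:tours}
Let $E\subseteq A$ be nonempty compact sets, and let $\{e_m\}_m\subseteq E$ have $E$ as its set of subsequential limits. Consider arbitrary step sizes. Suppose that a sequence $\{x_k\}_k$ admits indices $a_m<b_m<a_{m+1}$, defined for large $m$, such that
\begin{enumerate}[label=R\arabic*.,ref=R\arabic*]
\item\label{R1} $\max_{a_m\leq k\leq b_m}\|x_k-e_m\|\to0$,
\item\label{R2} $\{x_k:b_m\leq k\leq a_{m+1}\}\to A$,
\item\label{R3} $t_{a_m}/t_{b_m}\to0$ and $t_{a_{m+1}}/t_{b_m}\to1$.
\end{enumerate}
Then the sequence is bounded and its limit pair is $(A,E)$.
\end{lem}
\begin{proof}
By \ref{R1} and \ref{R2}, it is bounded and its accumulation set is $A$. By \ref{R1} and \ref{R3}, $\nu_{b_m}-\delta_{e_m}\to0$ in the weak* sense, so every point of $E$ is essential. If $F$ is a closed ball disjoint from $E$, then for large $m$ and $b_m\leq k\leq b_{m+1}$,
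\[\nu_k(F)\leq\frac{t_{a_m}+(t_{a_{m+1}}-t_{b_m})}{t_{b_m}}\to0.\qedhere\]
\end{proof}

If $A$ is a continuum, each $A^\delta$ is open and connected. Hence there are polygonal paths $P_m$ from $e_m$ to $e_{m+1}$ with $P_m\to A$. Note also that two bounded sequences whose difference tends to zero have the same limit pair and the same limiting measures.

\begin{proof}[Proof of Corollary \ref{cor:tri}]
The three cases are exclusive because $\eps_kt_k\leq\sum_{i<k}\eps_i^2$. Case \ref{k:a} follows from Theorem \ref{thm:tame}\ref{t:speed}. For the existence statements, fix a compact neighborhood $K\subset Q$ of $A$ and take all paths inside $K$. By Theorem \ref{thm:tame}\ref{t:follow}, it is enough to find a sequence $\{w_k\}_k\subseteq K$ with the required behavior and with $\|w_{k+1}-w_k\|\leq\kappa\eps_k^2$.

In case \ref{k:b}, let $w_k$ run through $P_1,P_2,\dots$, advancing by arclength $\kappa\eps_k^2$ at step $k$. Its accumulation set is $A$. It remains to see that every limit point of every subgradient sequence is essential. Let $C=\sup_k\eps_kt_k$ and $\delta>0$. If $k$ is large and $t_k\leq t_l\leq(1+\delta)t_k$, then
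\[\|x_l-x_k\|\leq\sum_{k\leq i<l}\eps_i^2\leq\eps_k\,\delta t_k\leq C\delta.\]
So the ball $F$ of radius $2C\delta$ around any limit point satisfies $\limsup_l\nu_l(F)\geq\delta/(1+\delta)$.

In case \ref{k:c}, suppose that $w_k$ is defined up to the index $a_m$, with $w_{a_m}=e_m$. Choose $a=a_{m+1}$ with $\eps_at_a$ very large, and let $b_m$ be the first index with $t_{b_m}\geq\frac m{m+1}t_a$. Then
\[\sum_{b_m\leq i<a}\eps_i^2\geq\eps_a(t_a-t_{b_m})\geq\frac{\eps_at_a}{m+1}-1.\]
We may thus arrange that $t_{b_m}>m\,t_{a_m}$ and that $\kappa$ times this sum exceeds the length of $P_m$. Let $w_k$ rest at $e_m$ until $b_m$ and then traverse $P_m$, reaching $e_{m+1}$ by the index $a_{m+1}$. Lemma \ref{lem:tours} applies.

Finally, suppose that $\eps_kt_k\to+\infty$, and metrize the probability measures on $K$ by the Wasserstein distance $W_1$. Since $\mathcal M$ is a continuum, it is the set of limit points of a sequence $\{\mu_m\}_m\subseteq\mathcal M$ with $W_1(\mu_m,\mu_{m+1})\to0$. Choose Lipschitz loops $\gamma_m\colon[0,1]\to K$ with a common base point such that
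\[\gamma_m([0,1])\to A,\qquad W_1\big((\gamma_m)_*\mathrm{Leb},\mu_m\big)\to0.\]
For example, take a polygonal tour of $A$ that spends nearly all its time pausing at the atoms of a finitely supported approximation of $\mu_m$.

Choose times $s_m$ such that $s_{m+1}/s_m$ is a power of $1+1/m$ larger than $m$, and such that $2m\lip(\gamma_m)\leq\kappa\eps_kt_k$ whenever $t_{k+1}\geq s_m$. Let $w(t)$ be the base point for $t\leq s_1$. Divide $[s_m,s_{m+1}]$ into intervals of the form $[s,(1+1/m)s]$, and let $w$ be an affine reparameterization of $\gamma_m$ on each. There $\|w'(t)\|\leq2m\lip(\gamma_m)/t$, so $w_k=w(t_k)$ obeys the required speed limit. Its accumulation set is $A$.

For $t\in[s_m,s_{m+1}]$, the interval $[0,s_{m-1}]$ and the last unfinished loop make up a fraction $O(1/m)$ of $[0,t]$. So the normalized occupation measure of $w$ on $[0,t]$ is within $o(1)$ of a convex combination of $\mu_{m-1}$ and $\mu_m$, and hence within $o(1)$ of $\mu_m$. The set of limiting measures is therefore $\mathcal M$.
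\end{proof}

\section{Example on an arbitrary continuum}\label{sec:continuum}

We now prove Theorem \ref{thm:class}. Here $n\geq2$ and the step sizes are arbitrary. Until the conclusion of the section, $(A,E)$ is a pair as in item \ref{c:top} of that theorem, and $\{e_m\}_m$ is as in Lemma \ref{lem:tours}.

\paragraph{Outline.}
We start from a $C^1$ function whose critical set is connected and nowhere dense. With arbitrarily small errors in the gradient, a sequence can then go anywhere: it descends to the critical set, creeps along it, and descends again to its destination. We remove the errors by corrections that create no critical points, so the procedure can be repeated. A second kind of correction makes the first step of the method send most initial points into a finite set, so that only finitely many sequences have to be steered at each stage.

\paragraph{A connected critical set.}
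The building block is a version of Whitney's example in which the entire critical set is connected.

\begin{lem}\label{lem:block}
Let $B$ be the closed unit ball of $\R^n$. There is a $C^1$ function $g\colon\R^n\to\R$, vanishing outside $B$, such that $B\cap\crit g$ is a continuum of measure zero that contains $\partial B$.
\end{lem}

The proof is in Appendix \ref{app}. The set $\R^n\setminus(E\cup\partial A)$ is open and dense. By Vitali's covering theorem, it contains disjoint closed balls $B_j$, with centers $c_j$ and radii $r_j\leq1$, that cover it up to a null set. Each $B_j$ is contained in $A$ or disjoint from $A$. Let
\[f_1(x)=\sum_j2^{-j}r_j\,g\Big(\frac{x-c_j}{r_j}\Big),\qquad Z=\crit f_1,\qquad\Omega=\R^n\setminus Z.\]
The series converges in the $C^1$ norm. The open set $\Omega$ is contained in $\bigcup_jB_j$ and has full measure in $\R^n\setminus(E\cup\partial A)$, so it is dense. Also, $E\subseteq Z$.

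We claim that $Z\cap X$ is connected for $X=A$ and for $X=\R^n$. Suppose that $Z\cap X$ is the disjoint union of nonempty closed sets $Y_1$ and $Y_2$. For $B_j\subseteq X$, the continuum $Z\cap B_j\supseteq\partial B_j$ lies in one of them. Adding $B_j$ to that one for each $j$, we obtain a partition $X=X_1\sqcup X_2$. Let $x\in\overline{X_i}$. If $x$ is interior to some $B_j$, then $x\in X_i$. Otherwise every segment from $x$ to a point of $X_i$ meets $Y_i$, so $x\in Y_i$. Thus $X_1$ and $X_2$ are closed, which contradicts the connectedness of $X$.

Let $\mathcal F$ be the class of $C^1$ functions on $\R^n$ whose gradient is bounded, is uniformly continuous, and vanishes exactly on $Z$. It contains $f_1$.

\paragraph{Approximate gradient sequences.}
A \emph{$\delta$-chain} for $f$ is a finite sequence $x_k,\dots,x_l$ such that
\begin{equation}\label{eq:chain}
\Big\|\frac{x_i-x_{i+1}}{\eps_i}-\nabla f(x_i)\Big\|<\delta,\qquad k\leq i<l.
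\end{equation}
This is an open condition on the points. For $f\in\mathcal F$, a constant sequence in $E$ is a $\delta$-chain.

\begin{lem}\label{lem:chains}
Let $f\in\mathcal F$, $\delta>0$ and $e,e'\in E$.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{ch:reach} For every $x_1\in\R^n$ there is a $\delta$-chain $x_1,\dots,x_l$ with $l>1$ and $x_l=e'$.
\item\label{ch:tour} There is $T>0$ such that, for every large $k$, there is a $\delta$-chain $x_k,\dots,x_l$ from $e$ to $e'$ with $0<t_l-t_k\leq T$ whose set of points is at Hausdorff distance less than $2\delta$ from $A$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a Lipschitz curve $\gamma$ a \emph{route} if $\|\gamma'+\nabla f(\gamma)\|\leq\delta/2$ almost everywhere. We show that, for $X=A$ or $X=\R^n$, any point of $X$ can be joined to any other by a route in $X^\delta$.

Let $W$ be the component of the open set $X^\delta\cap\{\|\nabla f\|<\delta/4\}$ that contains $Z\cap X$. Polygonal paths in $W$, traversed at speed $\delta/4$, are routes, and they join any two points of $W$. A point $q\in X\setminus W$ lies in some $B_j\subseteq X$. By Peano's theorem there is a solution of $\gamma'=-\nabla f(\gamma)$ through $q$, defined on $\R$. It cannot leave $B_j$ without meeting $\partial B_j\subset W$. On the compact set $B_j\setminus W$, the function $f$ is bounded and $\|\nabla f\|$ is bounded away from zero, so the solution cannot stay there for an unbounded time interval. Hence it reaches $W$, within $B_j$, both forward and backward in time. This proves the assertion.

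Now let $\gamma$ be a route that starts at time $0$ and ends at $e'$, and extend it by the constant $e'$. Let $\omega$ be a modulus of continuity of $\nabla f$, and let $L=\sup\|\nabla f\|+\delta$. For the points $x_i=\gamma(t_i-t_k)$, the left-hand side of \eqref{eq:chain} is at most $\delta/2+\omega(L\eps_i)$. So they form a $\delta$-chain once $k$ exceeds a bound that does not depend on $\gamma$.

For \ref{ch:reach}, run exact gradient descent until the index exceeds this bound, and then follow a route to $e'$. For \ref{ch:tour}, use one fixed route in $A^\delta$ from $e$ to $e'$ that passes through a finite $\delta$-net of $A$.
\end{proof}

\paragraph{Two corrections.}
The first correction prescribes the gradient at one point.

\begin{lem}\label{lem:point}
Let $f\in\mathcal F$, $p\in\Omega$ and $v\in\R^n$, and suppose that the segment $[\nabla f(p),v]$ does not contain $0$. Then there is $\tilde f\in\mathcal F$, equal to $f$ outside an arbitrarily small ball around $p$, such that
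\[\nabla\tilde f(p)=v,\qquad\sup\|\nabla\tilde f-\nabla f\|\leq2\|v-\nabla f(p)\|.\]
\end{lem}
\begin{proof}
Let $\rho,\eta\in(0,1)$ and $u=v-\nabla f(p)$. Since $\int_0^\rho ds/s=+\infty$, there is a smooth function $\chi\colon[0,+\infty)\to[0,1]$ that equals $1$ near $0$, vanishes for $s\geq\rho$, and satisfies $|s\chi'(s)|\leq\eta$. Put
\[\tilde f(x)=f(x)+\chi(\|x-p\|)\,u\cdot(x-p).\]
Then $\|\nabla\tilde f-\nabla f-\chi u\|\leq\eta\|u\|$. For small $\rho$ and $\eta$, we have $B_\rho(p)\subset\Omega$, and on this ball $\nabla\tilde f$ is so close to the segment $[\nabla f(p),v]$ that it does not vanish.
\end{proof}

The second correction funnels a set of large measure into finitely many points.

\begin{lem}\label{lem:funnel}
Let $f\in\mathcal F$ and $\delta>0$. Let $O\subseteq\Omega$ be bounded and open, and let $S\subset\R^n$ be finite. There are a compact set $C\subseteq O$ with $|O\setminus C|\leq3\delta$ and a function $\tilde f\in\mathcal F$ such that $\tilde f-f$ has compact support in $O$, $\sup\|\nabla\tilde f-\nabla f\|\leq\delta$, and the map $x\mapsto x-\eps_0\nabla\tilde f(x)$ sends $C$ onto a finite subset of $\Omega\setminus S$.
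\end{lem}
\begin{proof}
Take an open set $O'$ with $\overline{O'}\subseteq O$ and $|O\setminus O'|\leq\delta$. Take $\lambda\in(0,1)$ with $(1-\lambda^n)|O'|\leq\delta$, and a smooth function $\chi\colon\R^n\to[0,1]$, supported in $B_1(0)$, that equals $1$ near $\overline{B_\lambda(0)}$. For any $\bar\rho>0$, there are finitely many disjoint closed balls in $O'$, of radii at most $\bar\rho$, that cover $O'$ up to measure $\delta$. On one of them, with center $c$ and radius $\rho$, put
\[\tilde f(x)=f(x)+\chi\Big(\frac{x-c}\rho\Big)\big(q(x)-f(x)\big),\qquad q(x)=f(c)+v\cdot(x-c)+\frac{\|x-c\|^2}{2\eps_0}.\]
Here $v$ is chosen with $\|v-\nabla f(c)\|\leq\rho$ and $c-\eps_0v\in\Omega\setminus S$, which is possible because $\Omega$ is open and dense. Outside the balls let $\tilde f=f$.

With $\omega$ a modulus of continuity of $\nabla f$, let $\alpha=\omega(\bar\rho)+\bar\rho+\bar\rho/\eps_0$. On the ball we have $\|\nabla(q-f)\|\leq\alpha$ and $|q-f|\leq\rho\alpha$. Hence $\|\nabla\tilde f-\nabla f\|\leq(1+\lip(\chi))\alpha$. For small $\bar\rho$ this is less than both $\delta$ and $\min_{\overline{O'}}\|\nabla f\|$, so $\tilde f\in\mathcal F$. On $\overline{B_{\lambda\rho}(c)}$ we have $x-\eps_0\nabla\tilde f(x)=c-\eps_0v$. Let $C$ be the union of these smaller balls.
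\end{proof}

\paragraph{Construction of $f$.}
Let $\delta_m=2^{-m}$. At stage $m$ we have a function $f_m\in\mathcal F$, a compact set $C_m\subset\Omega$, and finitely many finite sequences $x_1,\dots,x_a$, which we call \emph{tracks}. They satisfy the following conditions.
\begin{enumerate}[label=S\arabic*.,ref=S\arabic*]
\item\label{S1} The points of all the tracks are distinct and lie in $\Omega$. We denote their set by $S_m$.
\item\label{S2} Each track satisfies $x_{i+1}=x_i-\eps_i\nabla f_m(x_i)$ for $1\leq i<a$.
\item\label{S3} The last point of each track satisfies $\|x_a-e_m\|<\delta_m$ and $\|(x_a-e_m)/\eps_a-\nabla f_m(x_a)\|<\delta_m$.
\item\label{S4} For each $x\in C_m$, the point $x-\eps_0\nabla f_m(x)$ is the first point of a track.
\end{enumerate}
We begin with the function $f_1$ above, with $C_1=\emptyset$ and no tracks. The passage from $m$ to $m+1$ has four steps.

\emph{Step 1: new tracks.} Apply Lemma \ref{lem:funnel} to $f_m$, with $\delta=\delta_m$, $S=S_m$ and
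\[O=\big(\Omega\cap B_m(0)\big)\setminus(C_m\cup S_m).\]
This gives a function $\tilde f$, equal to $f_m$ near $C_m\cup S_m$, and a set $C$. Each point of the finite image of $C$ becomes the first point of a new track.

\emph{Step 2: extension.} We extend all the tracks by $\delta_m$-chains for $\tilde f$. A new track is led to $e_{m+1}$ by Lemma \ref{lem:chains}\ref{ch:reach}. An old track, with last index $a_m$, moves to $e_m$ in one step by \ref{S3}. It rests there until an index $b_m$. It then follows a chain from Lemma \ref{lem:chains}\ref{ch:tour}, and arrives at $e_{m+1}$ at an index $a_{m+1}$. Since $T$ does not depend on $b_m$, we can take $b_m$ so large that
\[t_{a_m}\leq\delta_mt_{b_m},\qquad t_{a_{m+1}}\leq(1+\delta_m)t_{b_m}.\]

\emph{Step 3: general position.} Move the points added in Step 2, in order, by amounts less than $\delta_m$ and small enough to preserve \eqref{eq:chain}. The set $\Omega$ is open and dense, and a half-line is nowhere dense because $n\geq2$. So we can ensure that \ref{S1} holds and that no added point $x_{i+1}$ lies on the half-line $x_i+[0,+\infty)\nabla\tilde f(x_i)$. The latter means that
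\[0\notin[\nabla\tilde f(x_i),v_i],\qquad\text{where }v_i=\frac{x_i-x_{i+1}}{\eps_i}.\]
Since $\nabla\tilde f(e_{m+1})=0$, we can take the last points so close to $e_{m+1}$ that \ref{S3} holds at stage $m+1$ for $\tilde f$.

\emph{Step 4: removal of the errors.} For each added point $x_{i+1}$, apply Lemma \ref{lem:point} at $x_i$ with the vector $v_i$. We take the corrections to be compactly supported in disjoint open balls, of total measure at most $\delta_m$, each containing no track point other than its center. Call the resulting function $f_{m+1}$, and let $C_{m+1}$ be $C_m\cup C$ with these balls removed.

Conditions \ref{S1}--\ref{S4} now hold at stage $m+1$. Moreover,
\begin{gather}
\sup\|\nabla f_{m+1}-\nabla f_m\|\leq3\delta_m,\qquad f_{m+1}=f_m\text{ on }Z,\label{eq:cauchy}\\
\big|(\Omega\cap B_m(0))\setminus C_{m+1}\big|\leq4\delta_m,\qquad\nabla f_{m+1}=\nabla f_m\text{ on }C_m\cap C_{m+1}.\label{eq:mass}
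\end{gather}
By \eqref{eq:cauchy}, the functions $f_m$ converge to a Lipschitz $C^1$ function $f$, and their gradients converge uniformly.

\paragraph{Conclusion.}
By \ref{S2}, each track grows into an infinite sequence with $x_{i+1}=x_i-\eps_i\nabla f(x_i)$ for all $i\geq1$. Steps 2 and 3 give \ref{R1}--\ref{R3}, so this sequence is bounded and has limit pair $(A,E)$. By \eqref{eq:mass} and the Borel--Cantelli lemma, almost every $x_0\in\Omega$ belongs to $C_m$ for all large $m$. For such a point, $\nabla f(x_0)=\nabla f_m(x_0)$ for large $m$, so $x_0-\eps_0\nabla f(x_0)$ is the first point of a track by \ref{S4}. This proves the almost-everywhere statement of Theorem \ref{thm:class}. In particular, \ref{c:top} implies \ref{c:occurs}.

For the converse we use the following facts \cite[Theorems 6(iii) and 7(iv)]{BPRZ}. If $(A,E)$ is the limit pair of a bounded subgradient sequence of a path-differentiable function $f$, then $E\subseteq\crit f$. If $f$ also satisfies the weak Sard condition, then $A\subseteq\crit f$.

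The set $A$ is a continuum because $x_{k+1}-x_k\to0$. The set $E\subseteq A$ is closed, and it is nonempty because it contains the support of every limiting measure. Suppose that $A\cap\crit f$ contains an open ball. The chain rule with $v=0$ shows that $f$ is constant on this ball, so $\partial^cf=\{0\}$ there. The sequence enters the ball and then stops, so $A$ is a point, which is a contradiction. Hence $E$ is nowhere dense, and under the weak Sard condition so is $A$.

It remains to realize, under the weak Sard condition, a pair as in \ref{c:top} with $A$ nowhere dense. Let $w_k$ alternately rest at $e_m$ and traverse the polygonal path $P_m$, advancing by arclength $\eps_k/m$ at step $k$. If the rests are long enough, then \ref{R1}--\ref{R3} hold. Perturb the $w_k$ into distinct points $x_k\notin A$, so slightly that $x_k-w_k\to0$ and $v_k=(x_k-x_{k+1})/\eps_k\to0$. The $x_k$ accumulate only on $A$, so there are disjoint balls $B_{\rho_k}(x_k)$ that avoid $A$, with $\rho_k\to0$. Let $\chi$ be a smooth function supported in $B_1(0)$ and equal to $1$ near $0$, and put
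\[f(x)=\sum_k\chi\Big(\frac{x-x_k}{\rho_k}\Big)\,v_k\cdot(x-x_k).\]
The terms have disjoint supports and their $C^1$ norms tend to zero. So $f$ is $C^1$, and $\nabla f(x_k)=v_k$. It vanishes on $A$ and is $C^\infty$ outside $A$. By Sard's theorem its critical values form a null set, which implies the weak Sard condition. The proof of Theorem \ref{thm:class} is complete.

\appendix
\section{Proof of Lemma \ref{lem:block}}\label{app}

Let $Y=\partial B\cup\{0\}$. We construct $C^\infty$ functions $g_m$ that vanish outside $B$, and connected, relatively open subsets $U_m\supseteq Y$ of $B$, such that:
\begin{enumerate}[label=\alph*.,ref=(\alph*)]
\item\label{b:1} $B\cap\crit g_m=Y$, and $\|\nabla g_m\|<2^{-m}$ on $U_m$;
\item\label{b:2} $\overline{U_{m+1}}\subseteq U_m$ and $|U_{m+1}|<2^{-m}$;
\item\label{b:3} $g_{m+1}-g_m$ has compact support in $U_m\setminus Y$, and $\|\nabla g_{m+1}\|\leq4\|\nabla g_m\|$ everywhere.
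\end{enumerate}
These properties imply the lemma. They give $\|\nabla g_{m+1}-\nabla g_m\|\leq5\cdot2^{-m}$, so $g_m$ converges in $C^1$ to a function $g$. The set $\bigcap_mU_m=\bigcap_m\overline{U_m}$ is a continuum of measure zero that contains $\partial B$, and $\nabla g$ vanishes on it. Any other point of $B$ lies outside some $\overline{U_m}$. Near such a point $g=g_m$, so it is not critical.

We start with $U_0=B$ and with $g_0$ a small multiple of $\exp(-1/(1-\|x\|^2))$, extended by zero. Suppose that $g_m$ and $U_m$ are given.

\emph{A finite cover.} Let $K$ be the union of $\partial B$ with a path in $U_m$ from $0$ to $\partial B$. It is a continuum, since $n\geq2$. Fix an open neighborhood $V$ of $Y$ with $|V|<2^{-m}$. Around each point of $Y$ take a \emph{cap}: the intersection of $B$ with a small open ball, with closure contained in $U_m\cap V\cap\{\|\nabla g_m\|<2^{-m}/8\}$.

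Around each point of $K\setminus Y$ take a \emph{box}: an open flow box of $\nabla g_m/\|\nabla g_m\|^2$ with closure in $U_m\setminus Y$. The closure of a box is diffeomorphic to $\Delta\times[\alpha,\beta]$, where $\Delta$ is a closed $(n-1)$-dimensional disc, $g_m$ is the second coordinate, and the segments $\{y\}\times[\alpha,\beta]$ are pieces of gradient trajectories. Finitely many of these caps and boxes, $O_1,\dots,O_J$, cover $K$. Their intersection graph is connected, because $K$ is connected and meets each of them.

In the closure of each box $O_j$ choose two segments $R_j^0$ and $R_j^1$ of the form $\{y\}\times[\alpha,\beta]$. A box meets infinitely many trajectories, so we can take all these segments on distinct trajectories, and hence disjoint. Choose smooth functions $\chi_0,\chi_1\geq0$, compactly supported in $U_m\setminus Y$, such that $\chi_0+\chi_1\leq1$, with equality on the closures of the boxes, and such that $\chi_i=1$ on every $R_j^i$.

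\emph{The new function.} Let $\varphi$ be a smooth $1$-periodic function with $-\frac34\leq\varphi'\leq2$ and with $\varphi'=-\frac34$ on $[0,\frac12]$. For large $\lambda$, put
\[g_{m+1}=g_m+\frac1\lambda\Big(\chi_0\,\varphi(\lambda g_m)+\chi_1\,\varphi(\lambda g_m-\tfrac12)\Big).\]
Then
\[\nabla g_{m+1}=\Lambda\,\nabla g_m+O(1/\lambda),\qquad \Lambda=1+\chi_0\,\varphi'(\lambda g_m)+\chi_1\,\varphi'(\lambda g_m-\tfrac12)\in[\tfrac14,3].\]
The error term is supported in a fixed compact set on which $\nabla g_m\neq0$. So for large $\lambda$,
\begin{equation}\label{eq:ladder}
\|\nabla g_{m+1}-\Lambda\nabla g_m\|\leq\tfrac18\|\nabla g_m\|\quad\text{everywhere}.
\end{equation}
This gives \ref{b:3}, and it shows that $g_{m+1}$ has the same critical points as $g_m$.

\emph{The new neighborhood.} For a cap, let $L_j=\overline{O_j}$. For a box, let
\[L_j=\big\{x\in\overline{O_j}:2\lambda g_m(x)\in\Z\big\}\ \cup\ \bigcup_{i=0,1}\big\{x\in R_j^i:\lambda g_m(x)-\tfrac i2\in[0,\tfrac12]+\Z\big\}.\]
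For large $\lambda$ this is a stack of level discs, in which consecutive discs are joined alternately along $R_j^0$ and along $R_j^1$. It is compact and connected, it has measure zero, and $\Lambda=\frac14$ on it. By \eqref{eq:ladder} and the choice of the caps, $\|\nabla g_{m+1}\|<2^{-m-1}$ on $L=\bigcup_jL_j$.

Suppose that $O_i\cap O_j\neq\emptyset$. If both sets are caps, then $L_i\cap L_j\neq\emptyset$. If one is a box, then $g_m(O_i\cap O_j)$ contains an interval. For large $\lambda$ there is then a point of $O_i\cap O_j$ where $2\lambda g_m\in\Z$, and again $L_i\cap L_j\neq\emptyset$. Hence $L$ is a continuum with $Y\subseteq L\subseteq U_m$ and $|L|<2^{-m}$. For small $\delta$, the set $U_{m+1}=B\cap L^\delta$ is connected, and it satisfies \ref{b:2} and the bound in \ref{b:1} for $g_{m+1}$. This completes the induction.\qed

\begin{thebibliography}{99}

\bibitem{BH} M.~Bena\"im and M.~W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. \emph{J. Dynam. Differential Equations}, 8:141--176, 1996.

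\bibitem{BPRZ} J.~Bolte, E.~Pauwels, and R.~R\'ios-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. \emph{J. Eur. Math. Soc.}, 26(7):2533--2563, 2024. Theorem numbers refer to the June 2020 version of arXiv:2006.00098.

\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem{DML} A.~Damian, T.~Ma, and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. \emph{SIAM J. Optim.}, 30(2):1327--1338, 2020.

\bibitem{DDKL} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem{Hurley} M.~Hurley. Chain recurrence, semiflows, and gradients. \emph{J. Dynam. Differential Equations}, 7:437--456, 1995.

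\bibitem{Josz} C.~Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

\bibitem{Kong} W.~Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074, 2026.

\bibitem{LS} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{Li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

\bibitem{LH} S.~Li and J.~Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

\bibitem{LWA} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914, 2021.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

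\bibitem{RZ} R.~R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. \emph{Math. Oper. Res.}, 47(4):3184--3206, 2022. Question numbers refer to arXiv:2007.11699.

\bibitem{Sigmund} K.~Sigmund. On dynamical systems with the specification property. \emph{Trans. Amer. Math. Soc.}, 190:285--299, 1974.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\end{thebibliography}

\end{document}
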